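# Local Re-Locking at Generic Decoupling Singularities: A Parity Criterion and the Sufficiency of One Continuation Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Homotopy-continuation controllers restore the rank of a singular output Jacobian by adding parameters, and $q$ parameters can repair a singularity of corank $q$. This paper asks whether additional parameters also help the closed loop to re-lock. We consider square kinematic plants with a generic output map $f$, and time-invariant, locally Lipschitz high-gain laws whose internal states are locking errors that must return to zero. A *crossing law* stabilizes the locked state wherever $\det Df>0$. For constant references and bounded drift, it also leaves no error near a locked state that persists at every gain. We prove that a crossing law exists if and only if the line bundle of uncontrollable output directions extends from the corank-one set over the region $\det Df<0$. In the plane, this means that each compact component of $\{\det Df\le0\}$ carries an even number of cusps. When the condition holds, a smooth law with one parameter suffices. At gain $k$ and constant reference, its solutions that remain near a locked state settle in an $O(1/k)$ band, uniformly up to the singular set. The condition fails at every generic singularity of corank at least two, so no number of parameters gives a crossing law there.

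**Keywords:** homotopy continuation; decoupling singularity; re-locking; transversality; corank; Whitney cusp; Conley index; Hopf bifurcation.

## 1 Introduction

Inverting the Jacobian of an output map $f$ fails where that Jacobian loses rank. The continuation controller of Borisevich [1] inverts the augmented matrix $[Df\mid b]$ instead. This matrix has full rank at a corank-one point when $w^Tb\ne0$, where $w$ spans the left null space of $Df$. A motion along its kernel then drives a locking error back to zero. Section 11 of [1] shows that $q$ extra columns can repair a singularity of corank $q$, which suggests that each new parameter makes more singularities passable.

Full rank makes the control law well defined, but it does not make the locking errors converge. We therefore ask: *for which output maps can the loop be made to re-lock, and how many parameters does this take?* For generic maps the local form of this question has a complete answer. There is a single obstruction, it is a parity, and parameters beyond the first have no effect on it.

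**Contributions.** The results concern kinematic plants that satisfy the genericity assumptions (A1)–(A3), and the Lipschitz laws of Section 3.

1. A crossing law, with any number of parameters, exists exactly when a parity condition on $w$ holds. In that case a smooth one-parameter law satisfies local $O(1/k)$ estimates (Theorem 1).
2. If the components of $\{\det Df<0\}$ are simply connected, a crossing law exists only if a transversal direction field $b(x)$ does. Transversality is then necessary even for laws that involve no homotopy (Corollary 1).
3. Near a point of corank at least two, no law can both re-lock and stabilize even one regular locked state (Corollary 2). Smooth continuation laws with as many parameters as the corank have periodic orbits there, even without drift (Proposition 3).

Re-locking is a local property throughout. It constrains only those solutions that stay near a locked state. This strengthens the impossibility results, but the existence result says nothing about large excursions between branches.

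Section 2 reviews earlier work. Sections 3–5 give the setting, an example and the index theory we use. Section 6 introduces the parity condition, and Sections 7 and 8 prove that it is necessary and sufficient. Section 9 returns to continuation controllers, Section 10 treats planar maps, and Sections 11 and 12 close the paper.

## 2 Related work

**Continuation through singularities.** The flows of Branin [2] and Smale [3] pass through folds by letting the sign of $\det Df$ orient the Newton direction. The crossing orientation of [1] does the same for tracking, and our adjugate formula in Section 8 follows this tradition. The re-locking theorem of [1] assumes that the trajectory leaves the singular set. The multi-parameter results there concern ranks and kernels, and leave the closed-loop dynamics open.

**Counting cusps.** Haefliger [4] showed that the parity of the cusps on each fold curve decides whether a generic map from a closed orientable surface to the plane lifts to an immersion in $\mathbb R^3$. The closest antecedent of our necessity proof is due to Rand and Sáez [5]. For generic two-parameter families of smooth flows, they use the facts that the flow orients the centre direction at a fold, that this orientation reverses at a cusp, and that the direction continues as the unstable line of the adjacent saddles. We follow the same outline. A controller, however, can be made degenerate on purpose, so we cannot assume a generic vector field. We replace the eigenlines by Conley indices, with a sign computation modelled on the swallowtail relation of Cerf theory [6]. To our knowledge, the obstruction for arbitrary Lipschitz laws, its converse and its consequences for the number of parameters are new.

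**Corank two in mechanisms.** Coste, Wenger and Chablat [7] show that corank-two singularities of multiplicity four in planar manipulators unfold into one or three cusps. Lemma 1 expresses the same oddness for every corank at least two.

**Topological obstructions to convergence.** The obstructions surveyed in [8] mostly concern one fixed target. In game dynamics, Demichelis and Germano [9] transport the fixed-point index along a graph of equilibria, and Milionis et al. [10] apply the Conley index to a fixed game. Here every regular target can be stabilized separately. The obstruction is to doing so continuously in the reference, and it lies in the monodromy of the index.

## 3 Problem setup and locking laws

We consider the plant $\dot x=u$, $y=f(x)$, where $X\subset\mathbb R^n$ is open and $f:X\to\mathbb R^n$ is smooth. Put
$$\Delta=\det Df,\qquad X_\pm=\{\pm\Delta>0\},\qquad \Sigma=\{\operatorname{rank}Df=n-1\},\qquad M=X_-\cup\Sigma .$$
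A point is a *fold* or a *cusp* if, in suitable local coordinates, $f$ is respectively
$$(\xi,v)\mapsto(\xi^2,v)\qquad\text{or}\qquad(\xi,v)\mapsto(\xi^3-v_1\xi,v),\qquad v\in\mathbb R^{n-1}.$$
We assume the following throughout.

- **(A1)** Every fibre of $f$ is discrete.
- **(A2)** At a point of corank $q\ge1$, let the columns of $W$ and $K$ be bases of the left and right null spaces of $Df$. Then $v\mapsto W^TD^2f[v]K$ maps $\mathbb R^n$ onto $\mathbb R^{q\times q}$.
- **(A3)** The points of $\Sigma$ that are neither folds nor cusps lie in a countable union of submanifolds of codimension at least three in $X$.

These properties hold for a residual set of smooth maps [11, Chapters VI–VII]. By (A2), $\nabla\Delta\ne0$ on $\Sigma$, so $M$ is an $n$-manifold with boundary $\Sigma$.

A controller with $p\ge0$ parameters carries locking errors $e\in\mathbb R^p$. Write $z=(x,e)$ and define the residual
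$$r(z,y)=\bigl(f(x)-y,\ e\bigr).$$
A state is *locked* for the reference $y$ if $r=0$. A *locking law* is a locally Lipschitz map $V(z,y)\in\mathbb R^{n+p}$ defined near $\{r=0\}$. The closed loop is
$$\dot z=kV(z,y^*(t))+d(t),\qquad\|d(t)\|\le1,\tag{1}$$
with gain $k>0$ and a measurable drift $d$. Any other bound on $d$ reduces to this one by rescaling time and gain.

**Definition 1 (Crossing law).**

1. $V$ *locks at* $x$ if $(x,0)$ is an asymptotically stable equilibrium of $V(\cdot,f(x))$.
2. $V$ *re-locks near* $x$ if there are open neighbourhoods $\Omega$ of $(x,0)$ and $Y$ of $f(x)$ with the following property. For every constant reference $y\in Y$ and every $\varepsilon>0$, there is a gain $k$ at which all solutions of (1) that stay in $\Omega$ for $t\ge0$ satisfy $\limsup_{t\to\infty}\|r\|\le\varepsilon$.
3. $V$ is a *crossing law* if it locks at every point of $X_+$ and re-locks near every point of $X$.

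Thus a solution may leave for another branch, but it may not stall or cycle. Lemma 4 will show that such a law cannot lock on both sides of a fold. The choice of side is a convention, reversed by reflecting one output coordinate.

The main examples are the *continuation laws*. Take a smooth $n\times p$ matrix $B(x,y)$ of homotopy directions, and set
$$H=f(x)-y-Be,\qquad A=D_zH,\qquad V=-A^\dagger H+Ze.\tag{2}$$
Here $A$ is assumed to have full row rank at locked states, $A^\dagger$ is its least-norm right inverse, and the columns of $Z(z,y)$ form a smooth basis of $\ker A$. The choice of $Z$ absorbs any invertible gain matrix.

The controller of [1], with the continuity orientation and constraint-stabilization gain $k$, has $p=1$, $B=f(x_0)-y$ and $\|Z\|=1$. Its least-norm feedforward term is part of the drift. The reflecting orientation of [1] is discontinuous and lies outside our class.

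## 4 Motivating example

Let $f(\zeta)=\zeta^2$ on $\mathbb C=\mathbb R^2$, which has corank two at the origin. Two real parameters repair the rank, since $H=\zeta^2-y-e$ gives $A=[2\zeta\mid-1]$. Take $Z=-g\,(1,2\zeta)^T$ with any complex gain $g\ne0$. On $H=0$ and without drift, the loop is
$$\dot\zeta=kg\,(y-\zeta^2).$$
Choose $y=-\omega^2/g^2$ with $\omega>0$, and put $m=(g\zeta-i\omega)/(g\zeta+i\omega)$. Then $\dot m=-2ik\omega m$. Apart from the two roots and one line, every initial state lies on a periodic orbit. Raising $k$ speeds these orbits up without shrinking them.

This map is the slice $a=0$ of $(\zeta,a)\mapsto(\zeta^2+a\bar\zeta,a)$ on $\mathbb C^2$, which satisfies (A1)–(A3). We will see that the latter map has no crossing law of any form.

## 5 Background: the Conley index

Fix a reference $y$ and consider the flow of $V(\cdot,y)$. For a compact set $U$, let $\operatorname{Inv}(U,y)$ be the union of the complete orbits in $U$. If this set lies in the interior of $U$, then $U$ is *isolating*, and the set has a homology Conley index $CH_*$. We use real coefficients and the following facts from [12–15]; see [16] for a summary.

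**(C1) Continuation.** Being isolating is an open condition in $y$. If $U$ is isolating for all $y$ in a ball, the indices of the sets $\operatorname{Inv}(U,y)$ are canonically identified over that ball. We call a family of classes or maps *flat* if it is constant under these identifications. The empty set has index zero.

**(C2) Exact sequences.** Suppose an isolated invariant set consists of finitely many equilibria and of connecting orbits that form no cycle. Call a set $\mathsf a$ of these equilibria *lower* if no connecting orbit runs from $\mathsf a$ to its complement. There are compact sets $N_{\mathsf a}$, increasing with $\mathsf a$, such that for lower sets $\mathsf a\subset\mathsf b$ the space $H_*(N_{\mathsf b},N_{\mathsf a})$ is the index of the equilibria in $\mathsf b\setminus\mathsf a$ together with the connections among them.

Each triple of nested lower sets therefore gives a long exact sequence, natural under inclusions. If no orbit joins the two parts, the sequence is the direct-sum splitting. Under a small change of $y$ the decomposition persists with its order, each equilibrium being replaced by its continuation, and all these sequences are flat.

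**(C3) Stability.** An equilibrium $P$ that is an isolated invariant set is asymptotically stable if and only if $CH_0(P)\ne0$. Its index is then the homology of a point, and the class $[P]$ of a point is preserved by continuation.

## 6 The parity condition

The left null spaces of $Df$ form a line bundle $\mathcal W$ over $\Sigma$, and the kernels form a line bundle $\mathcal K$. The adjugate of $Df$ maps $\mathcal W$ isomorphically onto $\mathcal K$.

**Definition 2 (Parity condition).** The map $f$ satisfies the *parity condition* if $\mathcal W$ is isomorphic to the restriction of a real line bundle on $M$.

Real line bundles are classified by the linear functionals on $H_1(\,\cdot\,;\mathbb Z/2)$ that record which loops reverse them. The condition therefore says: *if finitely many loops in $\Sigma$ together bound modulo two in $M$, then an even number of them carry $w$ to $-w$.*

At a fold, let $\kappa$ be the unit kernel vector that points into $X_+$. In the cusp normal form, $\Delta$ is a nonvanishing multiple of $3\xi^2-v_1$. Hence $\kappa$ reverses on crossing the cusp set $\{\xi=0\}\subset\Sigma$. A generic loop thus carries $w$ to $-w$ exactly when it meets an odd number of cusps.

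**Lemma 1 (Higher corank violates parity).** *Let $x_*$ have corank $q\ge2$. It has arbitrarily small neighbourhoods $X'$ such that $X'\cap X_+$ and $X'\cap X_-$ are connected, and $f|_{X'}$ violates the parity condition for either choice of side.*

*Proof.* After linear changes of coordinates, $Df(x_*)=\operatorname{diag}(0_q,I)$. Let $\Xi(x)\in\mathbb R^{q\times q}$ be the Schur complement of the lower right block of $Df(x)$. Then $\Delta$ is a nonvanishing multiple of $\det\Xi$. Projection to the first $q$ coordinates identifies $\ker Df$ with $\ker\Xi$.

By (A2), $\Xi$ is a submersion at $x_*$. Complete it to a coordinate system and let $X'$ be a product of balls. The two cones $\{\pm\det\Xi>0\}$ are connected, which gives the first claim.

For small $\delta>0$, consider the disc in $X'$ on which the other coordinates vanish and
$$\Xi=\delta\operatorname{diag}\left(\begin{pmatrix}1+\alpha&\beta\\ \pm\beta&\pm(1-\alpha)\end{pmatrix},\ I_{q-2}\right),\qquad\alpha^2+\beta^2\le1 .$$
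Here $\det\Xi=\pm\delta^q(1-\alpha^2-\beta^2)$. The boundary of the disc lies in $\Sigma$, and its interior lies on whichever side we choose. At $(\alpha,\beta)=(\cos\theta,\sin\theta)$ the kernel is spanned by $(-\sin\frac\theta2,\cos\frac\theta2,0,\dots,0)$. So $\mathcal K$ is a Möbius band over the boundary and does not extend over the disc. ∎

## 7 Necessity of the parity condition

From any crossing law we construct a line bundle on $M$ that extends $\mathcal K$.

### 7.1 The index of a locked state

**Lemma 2 (No cycles).** *Let $V$ re-lock with neighbourhoods $\Omega$ and $Y$, let $U\subset\Omega$ be compact, and let $y\in Y$. Then $\operatorname{Inv}(U,y)$ consists of finitely many locked equilibria and of connecting orbits that form no cycle. In particular it contains no homoclinic orbit.*

*Proof.* Call $z_*$ *recurrent* if, for every $\delta>0$, there is a finite cyclic list of orbit segments in $U$ such that

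- each segment has duration at least one,
- each ends within $\delta$ of the start of the next, and
- one passes within $\delta$ of $z_*$.

All forward and backward limit points of orbits in $U$ are recurrent. So are all points on a cycle of connecting orbits.

Given such a list, close each gap by adding a linear ramp during the last unit of time of the segment. For small $\delta$ this gives a periodic curve $\hat z$ in $\Omega$ with
$$\|\hat z'-V(\hat z,y)\|\le(1+c_V)\delta,$$
where $c_V$ is a Lipschitz constant near $U$. For any fixed $k$, the curve $\hat z(kt)$ solves (1) once $k(1+c_V)\delta\le1$. It returns within $2\delta$ of $z_*$ in every period. Letting $\delta\to0$, re-locking gives $\|r(z_*,y)\|\le\varepsilon$ for every $\varepsilon>0$. Thus recurrent points are locked.

By (A1), $U$ contains finitely many locked states. Limit sets are connected and invariant, so each is a single locked equilibrium. A nonconstant orbit contains unlocked points, so it cannot lie on a cycle. ∎

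Suppose now that $V$ re-locks near every point. A small closed ball $U$ about $(x,0)$ contains no other locked state for the reference $f(x)$. By Lemma 2, $\operatorname{Inv}(U,f(x))\subset\{(x,0)\}$, so $U$ is isolating. Denote the index by $CH_*(x)$. From here on we identify $x$ with its locked state.

**Lemma 3 (Regular points).** *If $V$ re-locks near every point, the spaces $CH_*(x)$ form a flat bundle over each component of $X_+\cup X_-$. If $V$ locks at one point of a component, it locks at all of them.*

*Proof.* Near a regular point, choose $U$ so small that $f$ is injective on its projection to $X$. For nearby $x$, this same $U$ computes $CH_*(x)$. Apply (C1) and (C3). ∎

### 7.2 Folds and cusps

For the rest of this section, $V$ is a crossing law. The points of $\Sigma$ are then equilibria, by continuity from $X_+$.

**Lemma 4 (A fold selects a generator).** *Near a fold, let $P\in X_+$ and $Q\in X_-$ have the same image. Then $CH_*(Q)$ is one-dimensional and concentrated in degree one. It has a flat generator $\nu$, defined by $\partial\nu=[P]$.*

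*Proof.* Let $U$ be a small ball about the fold, and put $\mathcal F=\operatorname{Inv}(U,y)$ for nearby $y$. Some of these references have no locked state in $U$, and for them $\mathcal F$ is empty. Hence $CH_*(\mathcal F)=0$ for all nearby $y$.

Since $P$ is stable, $\{P\}$ is a lower set. The exact sequence shows that $\partial:CH_j(Q)\to CH_{j-1}(P)$ is a flat isomorphism for every $j$. Now use (C3). ∎

Folds are dense in $\Sigma$. By Lemmas 3 and 4, $CH_1(x)$ is therefore a flat line bundle on each component of $X_-$ adjacent to $\Sigma$. Take the trivial line bundle on the other components. A flat bundle on the interior of a manifold extends to its boundary, so we obtain a flat line bundle $\mathcal L$ on $M$. The generators $\nu$ form a section of $\mathcal L$ over the folds.

**Lemma 5 (A cusp reverses the generator).** *In a flat trivialization of $\mathcal L$ near a cusp, $\nu$ takes opposite values on the two sides of the cusp set in $\Sigma$.*

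*Proof.* Use the normal form, and let $U$ be a small ball about the cusp. Over a small ball of references, the indices of $\mathcal I=\operatorname{Inv}(U,y)$ are identified with one graded space $E$.

The surface $\Sigma$ separates an outer side $\{v_1<3\xi^2\}$ from an inner side, and locally both are simply connected. The regular values with a single preimage form a connected set. Their preimages $x$ lie on the outer side and satisfy $CH_*(x)=E$. So $E$ is one-dimensional, and a generator $\gamma$ of $E$ determines a flat section of $CH_*(x)$ over the outer side.

Fix $v=(3\delta^2,0,\dots,0)$ with $\delta>0$ small, and vary the first component $\eta$ of the reference. For $|\eta|<2\delta^3$ there are three locked states $z_1,z_2,z_3$, in increasing order of $\xi$. The states $z_1$ and $z_3$ are outer. Let $\gamma_1$ and $\gamma_3$ be the values of the section there.

The state $z_2$ merges with $z_3$ at $\eta=-2\delta^3$, and with $z_1$ at $\eta=2\delta^3$. These two folds lie on opposite sides of the cusp set. Call their generators $\nu_3$ and $\nu_1$ respectively.

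At $\eta=-2\delta^3$ the equilibria of $\mathcal I$ are $z_1$ and the fold. By Lemma 2, at least one of them is a lower set. For nearby $\eta$, (C2) decomposes $\mathcal I$ in the same order into $z_1$ and the set $\mathcal F$ of Lemma 4. Since $CH_*(\mathcal F)=0$, the exact sequence gives a flat isomorphism between $CH_*(z_1)$ and $E$. For $\eta<-2\delta^3$ the set $\mathcal F$ is empty, and this isomorphism is the identity. The same argument applies at the other fold. Hence these isomorphisms match
$$\gamma_1\leftrightarrow\gamma\ \text{ near }\eta=-2\delta^3,\qquad\gamma_3\leftrightarrow\gamma\ \text{ near }\eta=2\delta^3.\tag{3}$$

*Case 1: the outer side is $X_+$.* Choose $\gamma$ to be the class of a point, so that $\gamma_i=[z_i]$. The set $\{z_1,z_3\}$ is lower. For $|\eta|<2\delta^3$ it gives the flat exact sequence
$$0\to CH_1(z_2)\xrightarrow{\ \partial\ }\mathbb R[z_1]\oplus\mathbb R[z_3]\to E\to0 .$$
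By (3) and flatness, both $[z_1]$ and $[z_3]$ map to $\gamma$. So $CH_1(z_2)$ has a flat generator $\sigma$ with $\partial\sigma=[z_1]-[z_3]$. By naturality, the connecting map of the pair $\{z_i,z_2\}$ is the $z_i$-component of $\partial$. Thus $\nu_1=\sigma$ and $\nu_3=-\sigma$.

*Case 2: the outer side is $X_-$.* Now $z_2$ is stable, and connections between $z_1$ and $z_3$ may appear and disappear as $\eta$ varies. Let $\mathcal R$ consist of $z_1$, $z_3$ and these connections. There is a flat exact sequence
$$0\to E\xrightarrow{\ j\ }CH_1(\mathcal R)\xrightarrow{\ \partial\ }\mathbb R[z_2]\to0 .$$
Choose $\psi$ with $\partial\psi=[z_2]$. Then $j\gamma\wedge\psi$ is independent of this choice and is a flat generator of $\bigwedge^2CH_1(\mathcal R)$.

There is a second flat generator. At each $\eta$, Lemma 2 shows that at least one of $z_1,z_3$ is lower in $\mathcal R$. Its index is a subspace of $CH_1(\mathcal R)$, and the index of the other is the quotient. Lifting the quotient class defines $\gamma_1\wedge\gamma_3$. If both orders are allowed, the index is a direct sum and the two definitions agree. Each allowed order persists for nearby $\eta$, so $\gamma_1\wedge\gamma_3$ is flat on the whole interval.

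Near $\eta=-2\delta^3$ we compare the two generators, using naturality in (C2).

- Suppose $z_1$ is below $\mathcal F$. By (3), $j\gamma$ is the image of $\gamma_1$. The map $\partial$ is the projection to $CH_1(z_3)$ followed by the connecting map of $\mathcal F$. So $\psi$ projects to $\nu_3$.
- Suppose $\mathcal F$ is below $z_1$. By (3), $j\gamma$ projects to $\gamma_1$. The restriction of $\partial$ to $CH_1(z_3)$ is the connecting map of $\mathcal F$. So we may take $\psi$ to be the image of $\nu_3$.

In both situations $j\gamma\wedge\psi=\gamma_1\wedge\nu_3$. Symmetrically, $j\gamma\wedge\psi=\gamma_3\wedge\nu_1$ near the other fold. Write $\nu_i=s_i\gamma_i$. Flatness gives
$$s_3\,\gamma_1\wedge\gamma_3=s_1\,\gamma_3\wedge\gamma_1,$$
so $s_3=-s_1$. Since $\gamma_1$ and $\gamma_3$ belong to one flat section of $\mathcal L$, the claim follows. ∎

**Proposition 1 (Necessity).** *If a crossing law exists for some $p\ge0$, then the parity condition holds.*

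*Proof.* Over the folds, $\nu\mapsto\kappa$ is an isomorphism from $\mathcal L$ to $\mathcal K$. Both sections reverse at a cusp, so this isomorphism extends continuously over the cusps.

By (A3), the remaining points of $\Sigma$ lie in countably many submanifolds of dimension at most $\dim\Sigma-2$. Every loop in $\Sigma$ can be deformed to miss them. The two bundles are therefore reversed by the same loops, and $\mathcal L|_\Sigma\cong\mathcal K\cong\mathcal W$. ∎

## 8 Sufficiency with one parameter

**Lemma 6 (One slow mode).** *Let $V$ be smooth near a locked state $z_0$ with reference $y_0$, and suppose that $\|V\|$ is bounded above and below there by positive multiples of $\|r\|$. Suppose that $D_zV(z_0,y_0)$ has real eigenvalues, and that zero has algebraic multiplicity at most one. Then there are neighbourhoods $\Omega$ of $z_0$ and $Y$ of $y_0$, and a constant $C$, such that for all $k>0$ the solutions of (1) staying in $\Omega$ satisfy*
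$$\limsup_{t\to\infty}\|r\|\le\frac Ck\tag{4}$$
*for constant references in $Y$, and*
$$\int_0^T\|r\|^2dt\le\frac Ck\Bigl(1+T+\int_0^T\|\dot y^*\|\,dt\Bigr)\tag{5}$$
*for Lipschitz references in $Y$.*

*Proof.* Choose linear coordinates centred at $z_0$ in which $D_zV(z_0,y_0)=\operatorname{diag}(0,F)$, with $F$ hyperbolic. Let $\xi$ be the first coordinate, and write $V=(V_1,h)$. If zero is not an eigenvalue, omit $\xi$ and $V_1$ throughout.

By the inverse function theorem, $(\xi,h,y)$ are local coordinates. Let $\phi(\xi,y)$ be the value of $V_1$ at $h=0$. For any $\theta\in(0,1)$, a sufficiently small $\Omega\times Y$ has compact closure in this chart, and on it
$$|V_1-\phi|\le\theta\|V\|,\qquad\|(D_zh)V-Fh\|\le\theta\|V\|.\tag{6}$$

*Estimate (4).* Put $a=\limsup\|V\|$, which is finite. By (6),
$$\dot\xi=k\phi+g_1,\qquad\dot h=kFh+g_2,\qquad\limsup\|g_i\|\le k\theta a+C_1,$$
with $C_1$ independent of $\theta$, $k$ and $y$.

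The function $h(t)$ is bounded. Apply variation of constants, forward in time on the stable subspace of $F$ and backward from infinity on the unstable subspace. This gives
$$\limsup\|h\|\le C_2(\theta a+C_1/k),$$
where $C_2$ depends only on $F$.

Suppose that $k|\phi(\xi_*,y)|>\limsup|g_1|$. At large times $\dot\xi$ then has a fixed sign, and is bounded away from zero, whenever $\xi$ is near $\xi_*$. So $\xi(t)$ cannot accumulate at $\xi_*$. It follows that $\limsup|\phi|\le\theta a+C_1/k$. Adding the estimates,
$$a\le(2+C_2)\theta a+(1+C_2)C_1/k .$$
Taking $\theta\le1/(4+2C_2)$ proves (4).

*Estimate (5).* Since $F$ is hyperbolic, there is a symmetric, possibly indefinite, matrix $\Theta$ with $F^T\Theta+\Theta F\le-I$. Put
$$S=-\int_0^\xi\phi(s,y)\,ds+h^T\Theta h .$$
By (6), for small $\theta$,
$$(D_zS)V\le-\|V\|^2+(1+2\|\Theta\|)\theta\|V\|^2\le-\tfrac12\|V\|^2 .$$
Hence $\dot S\le-\frac k2\|V\|^2+C_3(1+\|\dot y^*\|)$. Since $S$ is bounded, integration gives (5). ∎

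**Theorem 1 (Re-locking criterion).** *Under (A1)–(A3), the following are equivalent.*

1. *A crossing law exists with some number $p\ge0$ of parameters.*
2. *The parity condition holds.*
3. *There is a crossing law with $p=1$ of the form $V=-G(x)\,r$, with $G$ smooth and invertible, that satisfies (4) and (5) near every locked state.*

*If they hold, every singular point of $f$ has corank one.*

*Proof.* Clearly 3 implies 1, and 1 implies 2 by Proposition 1. Assume 2. By Lemma 1 all singular points have corank one, so $M=\{\Delta\le0\}$ is closed in $X$. Put $J=D_zr=\operatorname{diag}(Df,1)$, so that $\det J=\Delta$.

*Step 1: extend the kernel line.* Let $\mathcal L$ be a smooth line bundle on $M$ that extends $\ker J\cong\mathcal K$. The inclusion $\ker J\subset\mathbb R^{n+1}$ is a nowhere-zero section of $\operatorname{Hom}(\mathcal L,\mathbb R^{n+1})$ over $\Sigma$. Extend it to a smooth section over $M$ that is transverse to the zero section. This bundle has rank $n+1>\dim M$, so the extension has no zeros. This is the only place where the parameter is needed.

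Let $\Pi(x)$ be the orthogonal projection onto the image line. Extend it, as a smooth field of rank-one orthogonal projections, to an open neighbourhood $M'$ of $M$.

*Step 2: prescribe the linearization.* Choose a smooth function $\chi:X\to[0,1]$ that is supported in $M'$ and equals one near $M$. Set
$$L=I+\chi\,(\Delta-1)\,\Pi .$$
This matrix is symmetric. Its eigenvalues are $1$, repeated $n$ times, and $\lambda=1-\chi+\chi\Delta$. The eigenvalue $\lambda$ equals $\Delta$ near $M$ and is positive on $X_+$.

*Step 3: divide by the Jacobian.* Off $\Sigma$, the matrix $G=LJ^{-1}$ is smooth and invertible. Near $\Sigma$,
$$G=\frac{(I-\Pi)\operatorname{adj}J}{\Delta}+\Pi\operatorname{adj}J .$$
On $\Sigma$ the range of $\operatorname{adj}J$ is $\ker J$, so the numerator vanishes there. Since $\nabla\Delta\ne0$, the quotient extends smoothly across $\Sigma$. Near $\Sigma$ we have $\det G=\lambda/\Delta=1$, so the extension is invertible.

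The law $V=-Gr$ has linearization $-L(x)$ at the locked state $x$. It therefore locks on $X_+$. Lemma 6 applies at every point and gives (4) and (5), and (4) implies re-locking. ∎

## 9 Consequences for continuation controllers

For a continuation law (2), write $Z=\binom{Z_x}{-\rho}$. The $p\times p$ matrix $\rho$ generalizes the scalar parameter authority of [1]. At a locked state $A=[Df\mid-B]$, so
$$Df\,Z_x+B\rho=0 .\tag{7}$$
The linearization there satisfies $A\,D_zV=-A$ and $(D_zV)Z=-Z\rho$. Its eigenvalues are therefore $-1$, repeated $n$ times, and those of $-\rho$. The two terms of $V$ are orthogonal, so $\|V\|$ is locally comparable to $\|H\|+\|e\|$, and hence to $\|r\|$.

### 9.1 Transversality

**Proposition 2 (A transversal direction gives a crossing law).** *Let $p=1$ and $B=b(x,y)$, and suppose that $[Df\mid b]$ has rank $n$ at every locked state. Then (2), with $Z$ the suitably oriented smooth unit kernel vector, is a crossing law and satisfies (4) and (5).*

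*Proof.* Let $Z$ be the normalized vector of signed maximal minors of $A$. With the appropriate overall sign, it is a positive multiple of $-(\operatorname{adj}(Df)\,b,\ \Delta)$ at locked states. Thus $\rho$ is a positive multiple of $\Delta$. The law locks on $X_+$, and Lemma 6 applies everywhere. ∎

**Corollary 1 (Necessity of transversality).** *Suppose that $H^1(X_-;\mathbb Z/2)=0$, as holds when the components of $X_-$ are simply connected. Then a crossing law exists if and only if there is a smooth $b:X\to\mathbb R^n$ with $\operatorname{rank}[Df\mid b]=n$ everywhere.*

*Proof.* One direction is Proposition 2. For the other, $M$ is homotopy equivalent to $X_-$, so every line bundle on $M$ is trivial. By Theorem 1, $\Sigma$ is the whole singular set and $\mathcal W$ has a nowhere-zero smooth section $w$. Let $b$ be any smooth extension of $w$ to $X$. ∎

### 9.2 Higher corank

**Corollary 2 (No re-locking at higher corank).** *Let $x_*$ have corank at least two, and let $X'$ be as in Lemma 1. No locking law, with any number of parameters, both re-locks near every point of $X'$ and locks at some regular point of $X'$.*

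*Proof.* By Lemma 3 and connectedness, such a law would lock on one whole side of $X'$. After reflecting an output coordinate if necessary, it would be a crossing law for $f|_{X'}$. This contradicts Lemma 1 and Proposition 1. ∎

For the minimal rank repair, the failure can be seen without any drift.

**Proposition 3 (Periodic orbits).** *Let $x_*$ have corank $q\ge2$. Every continuation law (2) with $p=q$ has nonconstant periodic orbits with $d=0$ arbitrarily close to $(x_*,0)$, for constant references arbitrarily close to $f(x_*)$. As sets, these orbits do not depend on $k$.*

*Proof.* Let $W$ be as in (A2). Since $A$ has full rank, $W^TB$ is invertible at $x_*$. By (7), $\rho(x_*)=0$, so the columns of $Z_x$ form a basis of $\ker Df(x_*)$. Differentiating (7) along the locked set gives
$$W^TD^2f[v]\,Z_x+W^TB\;D\rho[v]=0 .$$
By (A2), the map $x\mapsto\rho(x)$ is a submersion at $x_*$. For small $\omega>0$ there is therefore a smooth curve $x(s)$ near $x_*$ with
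$$\rho(x(s))=\operatorname{diag}\left(\begin{pmatrix}s&-\omega\\ \omega&s\end{pmatrix},\ \omega I_{q-2}\right).$$
Take the references $f(x(s))$. The simple eigenvalues $-s\pm i\omega$ cross the imaginary axis transversally at $s=0$, and all other eigenvalues are negative. The existence part of Hopf's theorem [17] gives the periodic orbits. The gain only rescales time. ∎

**Remark 1 (Role of genericity).** The map $(x_1^2,x_2^2)$ has corank two at the origin but violates (A2). The law $V=y-f(x)$ consists of two independent scalar loops. It re-locks everywhere by Lemma 6, and it locks on the open positive quadrant. So the obstruction at higher corank does require genericity.

## 10 Application: planar output maps

**Corollary 3 (Cusp count).** *For $n=2$, a crossing law exists if and only if every compact component of $\{\Delta\le0\}$ has an even number of cusps on its boundary.*

*Proof.* Assumption (A2) excludes corank two when $n=2$. With coefficients in $\mathbb Z/2$, the kernel of $H_1(\Sigma)\to H_1(M)$ is the image of $H_2(M,\Sigma)$. It is spanned by the boundaries of the compact components of $M$. Apply Theorem 1 and the cusp count of Section 6. ∎

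**The deltoid.** For $f(\zeta)=\zeta^2+2\bar\zeta$ on $\mathbb C$ we have $\Delta=4(|\zeta|^2-1)$, and the unit circle carries three cusps. This configuration occurs in the manipulator of [7]. Every singular point is a fold or a cusp, yet no law re-locks everywhere while locking outside the circle. With the sides exchanged, $M$ has no compact component and a crossing law exists. The choice of the stable side therefore matters.

**A map that needs the parameter.** Let $f(\zeta)=(3-|\zeta|^2)\bar\zeta$ on $|\zeta|^2<3$. Here $M$ is the closed unit disc, its boundary consists of folds, and the kernel there is radial. Theorem 1 gives a one-parameter crossing law.

No law $V=-G(x)(f(x)-y)$ with $p=0$ and $G$ smooth and invertible locks on $X_+$. Indeed, $L=G\,Df$ would have positive determinant and nonnegative trace on $X_+$. Then $\det G>0$ everywhere, so $\det L<0$ in the open disc. The negative eigenvalue $\lambda$ of $L$ tends to zero at the circle, and $L-\lambda I$ has rank one on the closed disc. Its kernel would be a continuous line field on the disc that is radial on the boundary, which is impossible. So $p=1$ cannot be replaced by $p=0$ in statement 3 of Theorem 1.

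## 11 Future directions

**Global re-locking.** When a branch ends at a fold, the state must travel to another branch. We have not determined when a crossing law extends to a global law under which all such excursions end in a locked state.

**Wider classes of controllers.** The necessity proof uses the continuity of the law and the requirement that all internal states return to zero. It does not cover switching supervisors, persistent memory or internal oscillators. Corollary 2 shows that re-locking at a generic point of higher corank requires leaving our class, and it would be useful to know the smallest extension that suffices.

**Dynamic plants.** A general decoupling matrix need not be a Jacobian. The parity condition still makes sense for it, but the fold and cusp arguments would need replacements.

## 12 Conclusion

For generic kinematic plants, and Lipschitz laws whose internal states lock to zero, a crossing law exists exactly when the uncontrollable direction extends as a line bundle over the unstable side of the singular set. One parameter then suffices and gives local $O(1/k)$ estimates. Further parameters repair deeper rank drops, but they do not enlarge the class of generic maps that admit a crossing law, because every generic singularity of higher corank violates the parity condition.

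## References

1. A. Borisevich, *Tracking through decoupling singularities: a singularity-robust homotopy-continuation extension of feedback linearization*, arXiv:2607.10436, 2026.
2. F. H. Branin, Widely convergent method for finding multiple solutions of simultaneous nonlinear equations, *IBM J. Res. Develop.* 16 (1972), 504–522.
3. S. Smale, A convergent process of price adjustment and global Newton methods, *J. Math. Econom.* 3 (1976), 107–120.
4. A. Haefliger, Quelques remarques sur les applications différentiables d'une surface dans le plan, *Ann. Inst. Fourier* 10 (1960), 47–60.
5. D. A. Rand and M. Sáez, *Bistable boundary conditions implying codimension 2 bifurcations*, arXiv:2309.12246.
6. J. Cerf, La stratification naturelle des espaces de fonctions différentiables réelles et le théorème de la pseudo-isotopie, *Publ. Math. IHÉS* 39 (1970), 5–173.
7. M. Coste, P. Wenger and D. Chablat, *Hidden cusps*, arXiv:1604.08742.
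8. W. Jongeneel and E. Moulay, *Topological Obstructions to Stability and Stabilization*, Springer, 2023.
9. S. Demichelis and F. Germano, On the indices of zeros of Nash fields, *J. Econom. Theory* 94 (2000), 192–217.
10. J. Milionis, C. Papadimitriou, G. Piliouras and K. Spendlove, *Nash, Conley, and computation: impossibility and incompleteness in game dynamics*, arXiv:2203.14129.
11. M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*, Springer, 1973.
12. C. Conley, *Isolated Invariant Sets and the Morse Index*, CBMS Regional Conference Series 38, AMS, 1978.
13. D. Salamon, Connected simple systems and the Conley index of isolated invariant sets, *Trans. Amer. Math. Soc.* 291 (1985), 1–41.
14. R. Franzosa, Index filtrations and the homology index braid for partially ordered Morse decompositions, *Trans. Amer. Math. Soc.* 298 (1986), 193–213.
15. R. Franzosa, The continuation theory for Morse decompositions and connection matrices, *Trans. Amer. Math. Soc.* 310 (1988), 781–803.
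16. R. Franzosa, K. A. de Rezende and E. R. Vieira, *Generalized topological transition matrix*, arXiv:1311.3520.
17. J. E. Marsden and M. McCracken, *The Hopf Bifurcation and Its Applications*, Springer, 1976.
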